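\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}
\begin{frontmatter}

\title{The run length needed for multivariate error assessment in Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Monte Carlo error of $p$ Markov chain averages is usually reported through a confidence ellipsoid built from an estimate of their asymptotic covariance matrix $\Sigma$. We ask how long a reversible chain must be run, when $p$ is large, before a region can have both the nominal coverage and the size it would have if $\Sigma$ were known. The answer is governed by the sum $T$ of the $p$ autocorrelation times. We construct an ellipsoid that takes its shape from short batches and its radius from long ones. Under fourth moment conditions its coverage error has a bound in which $p$ does not appear, and it reaches the ideal size once the run length $n$ exceeds $T$, $p$ and the mixing time by a factor large compared with $\log p$. For Gaussian autoregressions the condition $n/T\to\infty$ is sufficient, and no procedure can do with less. By contrast, estimating $\Sigma$ within a constant factor in every direction can require $p$ times the largest autocorrelation time.
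\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A Markov chain Monte Carlo (MCMC) run is rarely used to estimate a single number. Multivariate output analysis treats the estimates jointly. It estimates the covariance matrix in the Markov chain central limit theorem (CLT), and from this it computes a confidence ellipsoid and an effective sample size \cite{VFJ19}.

Dai and Jones \cite{DJ} extended the initial sequence method of Geyer \cite{Geyer} to this setting. Their multivariate initial sequence (mIS) estimator adds up sample autocovariance matrices for as long as the determinant of the sum grows. They prove that, for a reversible chain, the resulting determinant is asymptotically at least the true one. Like most guarantees in the area \cite{Kosorok,VFJ18,VFJ19,SongBerg,BV}, this one holds the dimension fixed. It does not say how long the run must be when there are many components that mix at different speeds. Figures~3 and~4 of \cite{DJ} show the difficulty: the components call for different truncation lags, and the estimator has to choose one.

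To state the problem, let $X_1,\ldots,X_n$ be a run of a reversible chain with invariant distribution $F$, and let $g$ take values in $\real^p$. Write $\mu=\E_F\{g(X)\}$ and $\Lambda=\var_F\{g(X)\}$, and let $\mu_n$ be the sample mean, so that $\sqrt n\,(\mu_n-\mu)\rightsquigarrow\mathcal N_p(0,\Sigma)$. If $\Sigma$ were known, one would report the ellipsoid
\[
\{x:\ n(\mu_n-x)^\top\Sigma^{-1}(\mu_n-x)\le\chi^2_{p,1-\alpha}\}.
\]
Call its volume $v_*$. It depends on $\Sigma$ through the generalized variance $|\Sigma|$, as does the effective sample size $\mathrm{ESS}=n(|\Lambda|/|\Sigma|)^{1/p}$ of \cite{VFJ19}. As in \cite{DJ}, we compare regions by the $p$th root of their volume, and put
\[
\size(\cC)=\{\vol(\cC)/v_*\}^{1/p}.
\]
The level $\alpha\in(0,1)$ is fixed, but the chain, the function $g$ and the dimension $p$ may all change with $n$. We call regions $\cC_n$ \emph{efficient} if $\Pr(\mu\in\cC_n)\to1-\alpha$ and $\size(\cC_n)\le1+o_P(1)$. There are two questions.
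\begin{enumerate}
\item Can the nominal coverage, and an overestimate of $|\Sigma|$, be obtained when the effective sample size is smaller than the dimension?
\item How large must $n$ be for efficient regions to exist?
\end{enumerate}

The mIS estimator does not settle the first question, because the effective sample size it reports exceeds $p/e$ for every data set (Proposition~\ref{prop:mis}). We give a procedure that does (Theorem~\ref{th:valid}). It needs the run to contain many nearly independent stretches, but their number need not grow with $p$.

Our main results concern the second question. Let $\tau_1\ge\cdots\ge\tau_p$ be the autocorrelation times defined in Section~\ref{sec:notation}, and let
\[
T=\tau_1+\cdots+\tau_p .
\]
Theorem~\ref{th:efficient} shows that, under fourth moment conditions, the same procedure is efficient when $n/\log(2p)$ is large compared with $T$, $p$ and the mixing time. Theorem~\ref{th:lower} shows that no procedure can avoid the dependence on $T$. For Gaussian autoregressions the two bounds meet, and efficiency is possible if and only if $n/T\to\infty$ (Corollary~\ref{cor:iff}).

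This can happen long before $\Sigma$ can be estimated. Suppose one direction has autocorrelation time $p$ and the others are white noise. Then efficient regions exist for $n\gg p$. The usual batch means ellipsoid has coverage tending to zero for $p\ll n\ll p^{3/2}$, and no estimator is within a constant factor of $\Sigma$ in all directions until $n$ is of order $p^2$.

Section~\ref{sec:notation} defines the autocorrelation times and bounds the bias of short batches. Section~\ref{sec:method} describes the procedure and states its properties. Section~\ref{sec:examples} verifies the moment conditions for several classes of chains and gives the lower bounds. The proofs are in the appendices.

\section{Notation and background}
\label{sec:notation}

We write $A\preceq B$ when $B-A$ is positive semi-definite, and $\|\cdot\|$ for the Euclidean and operator norms. The letter $C$ without a subscript is an absolute constant that may change from line to line. A random vector $Y$ has \emph{kurtosis at most $K$} if $\E\{\theta^\top(Y-\E Y)\}^4\le K\{\var(\theta^\top Y)\}^2$ for every $\theta$.

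Throughout, the chain is stationary, Harris ergodic and reversible, with kernel $P$, and $g$ is square integrable. The mixing coefficient
\[
\beta(\ell)=\int\|P^\ell(x,\cdot)-F\|_{\mathrm{TV}}\,F(dx)
\]
then decreases to $0$. By the spectral theorem, the lag $t$ autocovariance of $g$ is $\gamma_t=\int\lambda^{|t|}\,\cE(d\lambda)$, where $\cE$ is a measure on $(-1,1)$ whose values are positive semi-definite matrices \cite{KV,Geyer}. With $\tau(\lambda)=(1+\lambda)/(1-\lambda)$, put
\[
\Lambda=\int d\cE,\qquad \Sigma=\int\tau\,d\cE,\qquad \Omega=\int\tau^2\,d\cE .
\]
We assume that $\Sigma$ is positive definite and that $\Omega$ is finite. The latter holds for geometrically ergodic chains, for which $\Omega=\gamma_0+4\sum_{t\ge1}t\gamma_t$.

The \emph{autocorrelation times} $\tau_1\ge\cdots\ge\tau_p$ are the eigenvalues of $\Sigma^{-1}\Omega$, so that $T=\tr(\Sigma^{-1}\Omega)$. They are unchanged by invertible affine transformations of $g$. If the coordinates of $g(X_t)$ are independent AR(1) processes, they are the usual integrated autocorrelation times of those coordinates.

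We give the two end points of a batch half weight. This plays the role of Geyer's pairing of adjacent lags. The mean of the batch of length $s$ starting at time $a$, and its scaled covariance, are
\[
M_{a,s}=\frac1s\sum_{t=a+1}^{a+s}\frac{g(X_{t-1})+g(X_t)}2,\qquad C_s=s\var(M_{a,s}).
\]

\begin{proposition}\label{prop:batch}
The following hold for every $s\ge1$.
\begin{enumerate}
\item[(i)] $C_s$ is positive definite and $C_s\preceq\S\hspace{0pt}\!\!\!\phantom{}\Sigma$.
\item[(ii)] The $j$th largest eigenvalue of $C_s^{-1}\Sigma$ is at most $1+\tau_j/s$. Hence $\tr(C_s^{-1}\Sigma)\le p+T/s$.
\item[(iii)] $|C_s|^{1/p}\le|\Sigma|^{1/p}\le\{1+T/(ps)\}\,|C_s|^{1/p}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:props}.
\end{proof}

Proposition~2 of \cite{DJ} says that the determinants of the partial sums climb to $|\Sigma|$. Part (iii) is a quantitative counterpart: on the $p$th root scale, the climb is nearly over once $s$ is large compared with the \emph{average} autocorrelation time. Part (ii) remains useful when $s$ is far smaller than $\tau_1$.

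Sample determinants behave differently. Let $\gamma_{n,t}$ be the sample autocovariances with divisor $n$, and put $\Lambda_n=\gamma_{n,0}$ and $\Sigma_{n,m}=\sum_{|t|\le2m+1}\gamma_{n,t}$. The mIS estimator is $\Sigma_{n,m}$ for a data-dependent $m$.

\begin{proposition}\label{prop:mis}
For every data set, and every $m$ such that $\Sigma_{n,m}$ is positive definite,
\[
n\left(|\Lambda_n|/|\Sigma_{n,m}|\right)^{1/p}\ge(p!)^{1/p}>p/e .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:props}.
\end{proof}

\begin{remark}
By concavity, $\E|\Lambda_n|^{1/p}\le|\Lambda|^{1/p}$. So the mIS estimate of $|\Sigma|^{1/p}$, taken as $0$ when undefined, has expectation at most $(e\,\mathrm{ESS}/p)\,|\Sigma|^{1/p}$. When $\mathrm{ESS}\ll p$ it is a severe underestimate, and no other choice of the truncation lag repairs this.
\end{remark}

\section{Estimation method}
\label{sec:method}

Choose integers $k_0\ge2$, $k\ge4$ and $\ell\ge1$, and an even integer $s\ge2$. Put $L=ps$, and require that $(k_0+k)(L+\ell)\le n$. The $i$th \emph{block} is $(X_{a_i},\ldots,X_{a_i+L})$, where $a_i=1+(i-1)(L+\ell)$. The first $k_0$ blocks form the pilot and the next $k$ form the main run.

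\subsection{Two-scale estimators}

Cut each pilot block into $p$ short batches of length $s$. Let $M_1,\ldots,M_N$ be the resulting $N=k_0p$ batch means, with average $\bar M$. Let $Y_1,\ldots,Y_k$ be the means $M_{a_i,L}$ of the main blocks, with average $\bar Y$. Define
\[
B=\frac sN\sum_{a=1}^N(M_a-\bar M)(M_a-\bar M)^\top,\qquad
S=\frac L{k-1}\sum_{i=1}^k(Y_i-\bar Y)(Y_i-\bar Y)^\top .
\]
The matrix $B$ is biased in the slow directions, and $S$ is singular when $k\le p$. We take the shape from $B$ and a single number from $S$:
\[
\hat\rho=\tr(B^{-1}S)/p,\qquad \hat\Sigma=\hat\rho B .
\]

The radius cannot be read from a chi-squared table. For $i\ne j$, let $G_{ij}=L\,Y_i^\top B^{-1}Y_j$. Put $G_{i\cdot}=\sum_{j\neq i}G_{ij}$, $G_{\cdot\cdot}=\sum_iG_{i\cdot}$ and
\begin{equation}\label{eq:A}
A_{ij}=G_{ij}-\frac{G_{i\cdot}+G_{j\cdot}}{k-2}+\frac{G_{\cdot\cdot}}{(k-1)(k-2)} .
\end{equation}
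Let $e_1,\ldots,e_k$ be independent random signs, and let $\hat c$ be the $1-\alpha$ quantile, given the data, of $(k-1)^{-1}\sum_{i\ne j}e_ie_jA_{ij}$. The \emph{two-scale ellipsoid} is
\[
\cC_n=\{x:\ kL\,(\bar Y-x)^\top B^{-1}(\bar Y-x)\le p\hat\rho+\hat c\}.
\]
If $B$ is singular, set $\cC_n=\real^p$ and $|\hat\Sigma|=\infty$. The construction is affine equivariant.

We use two moment conditions, in which $K\ge3$. Let $Z_a=\sqrt s\,C_s^{-1/2}(M_a-\mu)$, and let $Q=p^{-1}\sum_{a=1}^pZ_aZ_a^\top$ be the contribution of one pilot block, so that $\E Q=I$.
\begin{enumerate}
\item[(A1)] The batch means of lengths $s$ and $L$ have kurtosis at most $K$.
\item[(A2)] $\E(Q^2)\preceq KI$.
\end{enumerate}
Section~\ref{sub:moments} gives sufficient conditions for both. Validity needs only the first.

\begin{theorem}\label{th:valid}
Assume (A1), and let $b=(k_0+k)\beta(\ell)$.
\begin{enumerate}
\item[(i)] $\bigl|\Pr(\mu\notin\cC_n)-\alpha\Pr(B\text{ is nonsingular})\bigr|\le C(K^3/k)^{1/18}+2b$.
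\item[(ii)] For $0<\epsilon<1$, with probability at least $1-K\epsilon^{-2}(1/k_0+3/k)-b$,
\[
\frac{|B|^{1/p}}{1+\epsilon}\ \le\ |\Sigma|^{1/p}\ \le\ \frac{1+T/(pL)}{1-\epsilon}\,|\hat\Sigma|^{1/p}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The dimension enters only through $K$, $\beta$ and the average autocorrelation time $T/p$. The upper bound in (ii) is a finite-sample form of the overestimate sought in \cite{DJ}. The two ends of the bracket differ essentially by the observed factor $\hat\rho$, so the output shows how conservative the estimate can be.

\begin{theorem}\label{th:efficient}
Let the chain, $g$ and $p$ depend on $n$ in any way. Assume (A1) and (A2) with $K$ bounded, and suppose that
\begin{equation}\label{eq:conditions}
k_0/\log(2p)\to\infty,\qquad T/L\to0,\qquad k\beta(\ell)\to0,\qquad kL/n\to1 .
\end{equation}
Then the two-scale ellipsoid is efficient, and $(|\hat\Sigma|/|\Sigma|)^{1/p}\to1$ in probability.
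\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The reason is Proposition~\ref{prop:batch}(ii). Short batches may understate the variance in a slow direction by a factor as large as $1+\tau_j/s$. Together, however, these errors add at most $T/s=pT/L$ to the mean of a quadratic form whose size is already about $p$. They can therefore be absorbed in the radius.

\begin{remark}\label{rm:runlength}
Let $\ell_*$ be a mixing time, in the sense that $\beta(\ell_*)\log(2p)\to0$. Then \eqref{eq:conditions} can be met whenever
\[
\frac{n}{(p+T+\ell_*)\log(2p)}\to\infty .
\]
Take $k_0\approx a\log(2p)$, $k\approx ak_0$, $\ell\approx L/a$ and $s$ as large as possible, where $a\to\infty$ slowly enough. These choices do not involve the individual autocorrelation times or their directions.
\end{remark}

\subsubsection{Related estimators}

Batch means and spectral estimators \cite{VFJ18,VFJ19} use one window for all purposes, as do the initial sequence estimators of \cite{Kosorok,DJ}. Lugsail estimators \cite{VF} combine two windows linearly. Banerjee and Vats \cite{BV} are closest in spirit, since they take variances from Geyer's method and correlations from batch means. Their theory, and that of the shape-constrained estimator of Song and Berg \cite{SongBerg}, is for fixed $p$.

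Pengel, Yang and Zhou \cite{PYZ} let $p$ grow, and proceed through Gaussian approximation and consistent estimation of $\Sigma$. Theorem~\ref{th:lower}(ii) shows that a method which needs $\Sigma$ to small relative error can require a run about $p$ times longer than ours.

Several ingredients are borrowed. The matrix $\sum_tt\gamma_t$ is the familiar leading bias of batch means \cite{FJ,VF}. Removing the diagonal from a squared sample mean comes from high-dimensional testing \cite{BS,CQ}, and Wang and Shao \cite{WS} do so for time series. Lemma~\ref{lem:radius}, which calibrates the radius, is a one-sample variant of the randomization result of Wang and Xu \cite{WX}. Formula \eqref{eq:A} is the centering of Sz\'ekely and Rizzo \cite{SR}. The tests just cited work in a fixed Euclidean norm and make no claim about volume. What is new here, to our knowledge, is that a metric giving the ideal size can be learned at run length $T$, and no sooner.

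\section{Examples and lower bounds}
\label{sec:examples}

\subsection{The moment conditions}
\label{sub:moments}

Regard $P$ as an operator on the centered functions in $L^2(F)$. Let $\sigma_j$ be its distance, in operator norm, from the operators of rank less than $j$. Call $t_j=1/(1-\sigma_j)$ the $j$th \emph{relaxation time}. When the spectrum is discrete, the $\sigma_j$ are the absolute eigenvalues in decreasing order.

\begin{proposition}\label{prop:moments}
Let $K_0\ge3$.
\begin{enumerate}
\item[(i)] If the process $g(X_t)$ is Gaussian and $T\le L$, then (A1) and (A2) hold with $K=5$.
\item[(ii)] Suppose that, after an invertible linear transformation, the coordinates of $g(X_t)$ are independent processes whose batch means have kurtosis at most $K_0$. If $T\le L$, then (A1) and (A2) hold with $K=K_0+2$.
\item[(iii)] For every reversible chain, $\tau_j\le2t_j$. If (A1) holds with $K_0$ and $t_1+\cdots+t_p\le L$, then (A2) holds with $K=6K_0$.
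\item[(iv)] If $g(X)$ has kurtosis at most $K_0$ under $F$ and $t_1\Lambda\preceq\kappa\Sigma$, then batch means of every length have kurtosis at most $C\kappa^2K_0$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:props}.
\end{proof}

By (iii), Remark~\ref{rm:runlength} applies to any reversible chain whose batch means have bounded kurtosis, with $p+T$ replaced by the sum of the $p$ largest relaxation times. For example, a chain that moves rarely among a few modes pays for its slow transitions a few times, and not $p$ times.

\subsection{Multivariate AR(1) process}
\label{sub:ar}

Consider the Gaussian autoregression of Section~4.3 of \cite{DJ}, with $g$ the identity. It is reversible when the product of its coefficient matrix and its innovation covariance is symmetric \cite{Osawa}. It is then an invertible affine image of $p$ independent AR(1) processes with unit variances. If these have coefficients $\phi_j$, then $\tau_j=(1+\phi_j)/(1-\phi_j)$. We take $0\le\phi_j<1$, so that $\tau_j\ge1$.

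For the lower bound, let $1\le r\le p/2$ and $q=p-r$. Let $\xi_t\in\real^r$ have independent, centered, unit variance AR(1) coordinates with autocorrelation times $\tau_1\ge\cdots\ge\tau_r\ge1$. Let $W_t\in\real^q$ be standard Gaussian white noise, independent of $\xi$. We observe $\psi(\xi_t,W_t)$ for $t=1,\ldots,n$, where
\begin{equation}\label{eq:shear}
\psi(y,z)=(y+a,\ z+Jy+c)
\end{equation}
for unknown $a\in\real^r$, $c\in\real^q$ and $J\in\real^{q\times r}$. All these chains are reversible, and they share the same autocorrelation times and the same $|\Sigma|$. A procedure is allowed to know $r$ and the $\tau_j$.

\begin{theorem}\label{th:lower}
Suppose that $p\to\infty$, $n/\tau_1\to\infty$ and $r<n$, and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] Let $R=(\tau_1+\cdots+\tau_r)/n$. For any confidence regions $\cC$, of any shape,
\[
\inf_\psi\Pr\nolimits_\psi\bigl\{\mu\in\cC\ \text{ and }\ \size(\cC)^2\le(1-\epsilon)(1+R)^{q/p}\bigr\}\to0 .
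\]
\item[(ii)] Let $r=1$. For any estimators $\widetilde\Sigma$,
\[
\inf_\psi\Pr\nolimits_\psi\bigl\{\Sigma\preceq\widetilde\Sigma\ \text{ and }\ (|\widetilde\Sigma|/|\Sigma|)^{1/p}\le(1-\epsilon)\,p\tau_1/n\bigr\}\to0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The obstacle in (i) is that, over a short run, some combination of the slow coordinates is nearly constant. It may leak into the fast coordinates, where it cannot be told from a shift of the mean. Part (ii) shows that no estimator satisfies $\Sigma\preceq\widetilde\Sigma\preceq C\Sigma$ throughout the family when $n\ll p\tau_1$. Thus the determinant can be tightly overestimated much earlier than the matrix can.

\begin{corollary}\label{cor:iff}
Let $\tau_1^*\ge\cdots\ge\tau_p^*\ge1$ be any numbers, depending on $n$, such that $n/\tau_1^*\to\infty$. Consider all reversible Gaussian autoregressions on $\real^p$ with $1\le\tau_j\le\tau_j^*$ for each $j$. Regions that are efficient uniformly over this class exist if and only if
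\[
\frac n{\tau_1^*+\cdots+\tau_p^*}\to\infty .
\]
When they exist, two-scale ellipsoids can be used.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The standard recipe \cite{VFJ19} uses ordinary batch means and Hotelling's critical value. It does not reach this threshold.

\begin{proposition}\label{prop:hotelling}
In the family \eqref{eq:shear}, let $r=1$, $n/\tau_1\to\infty$ and $n/(\sqrt p\,\tau_1)\to0$. Divide the run into $a\ge2p$ ordinary batches of equal length. Then the coverage of Hotelling's ellipsoid for the batch means tends to $0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:props}.
\end{proof}

\subsection{Discussion}

The choice of a truncation lag in \cite{DJ} splits into two choices. The shape of the ellipsoid needs batches longer than the average autocorrelation time. The radius needs batches longer than the mixing time, but not many of them.

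The results have limits. The threshold is exact for Gaussian autoregressions. For general chains the sufficient run length also involves the mixing time, a fourth moment bound and a factor $\log p$. The lower bound is a worst case over a class, and knowledge of the shape of $\Sigma$ can make shorter runs sufficient. We have not found the best rate at which the size tends to $1$, and the exponent $1/18$ is unlikely to be sharp. We report no simulations.

\appendix
\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}
\numberwithin{equation}{subsection}

\subsection{Proofs of Propositions 1 to 4}
\label{app:props}

\subsubsection{Proposition 1}

The series $\{g(X_{t-1})+g(X_t)\}/2$ has variance $\frac12\int(1+\lambda)\,d\cE$. Its autocovariance at lag $t\ge1$ is $\frac14\int\lambda^{t-1}(1+\lambda)^2\,d\cE$. Summing geometric series gives, for $d\ge1$,
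\begin{equation}\label{eq:cov}
s\cov(M_{a,s},M_{a+ds,s})=\frac1{4s}\int\tau^2(1-\lambda^s)^2\lambda^{(d-1)s}\,d\cE,\qquad
C_s=\int\tau\Bigl\{1-\frac{\tau(1-\lambda^s)}{2s}\Bigr\}\,d\cE .
\end{equation}
Hence $C_s\preceq\Sigma$.

We claim that $\lambda^s\ge(\tau-s)/(\tau+s)$, where $\lambda=(\tau-1)/(\tau+1)$. For $\tau>s$, this is the convexity inequality $s\,\mathrm{artanh}(1/\tau)\le\mathrm{artanh}(s/\tau)$. For $1\le\tau\le s$, the left side is nonnegative and the right side is nonpositive. For $\tau<1$, we have $\lambda^s\ge\lambda\ge(\tau-s)/(\tau+s)$.

The claim shows that the second integrand in \eqref{eq:cov} is at least $\tau/(1+\tau/s)$. By the Cauchy--Schwarz inequality, for all vectors $u$ and $v$,
\[
(u^\top\Sigma v)^2\le\int\frac{\tau}{1+\tau/s}\,u^\top d\cE\,u\ \int\tau(1+\tau/s)\,v^\top d\cE\,v
\le(u^\top C_su)\ v^\top(\Sigma+\Omega/s)v .
\]
Taking $u=v$ shows that $C_s$ is positive definite. Taking $u=C_s^{-1}\Sigma v$ gives $\Sigma C_s^{-1}\Sigma\preceq\Sigma+\Omega/s$. Multiply on both sides by $\Sigma^{-1/2}$ to get (ii). Part (iii) follows from (i), (ii) and the arithmetic--geometric mean inequality. \hfill$\Box$

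\medskip
For later use, let $H_d=\E(Z_aZ_{a+d}^\top)$, computed for consecutive short batches. Because $s$ is even, \eqref{eq:cov} gives
\begin{equation}\label{eq:H}
0\preceq H_d\preceq I,\qquad\sum_{d\in\mathbb Z}H_d=C_s^{-1/2}\Sigma C_s^{-1/2},\qquad\sum_{d\in\mathbb Z}\tr H_d\le p\,(1+T/L).
\end{equation}

\subsubsection{Proposition 2}

Let the columns of the $n\times p$ matrix $O$ be an orthonormal basis for the column space of the centered data. Let $D$ be the $n\times n$ matrix with entries $1\{|i-j|\le2m+1\}$. Then $|\Sigma_{n,m}|/|\Lambda_n|=|O^\top DO|\le|(DO)^\top DO|^{1/2}$.

For $y\in\real^n$ with sum zero, let $\mathcal Sy\in\real^{n-1}$ be its vector of partial sums. The partial sums of order $0$ and $n$ vanish. So $Dy$ is the difference of two shifted, truncated copies of $\mathcal Sy$, and $\|Dy\|\le2\|\mathcal Sy\|$.

The inverse of $\mathcal S$ is the difference operator with zero boundary values. Its singular values are $2\sin\{j\pi/(2n)\}\ge2j/n$, for $j=1,\ldots,n-1$. Hence the $j$th largest singular value of $DO$ is at most $n/j$, and $|\Sigma_{n,m}|/|\Lambda_n|\le n^p/p!$. \hfill$\Box$

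\subsubsection{Proposition 3}

(i) Gaussian vectors have kurtosis $3$. By Wick's formula and \eqref{eq:H},
\[
\E(Q^2)=I+\frac1{p^2}\sum_{a,b=1}^p\bigl\{H_{a-b}^2+(\tr H_{a-b})H_{a-b}\bigr\}
\preceq\Bigl(1+\frac2p\sum_d\tr H_d\Bigr)I\preceq5I .
\]

(ii) Both conditions are affine invariant, so let the coordinates be independent. A sum of independent variables with kurtosis at most $K_0$ has kurtosis at most $K_0$, which gives (A1). The matrix $\E(Q^2)$ is diagonal, because in each term of an off-diagonal entry some coordinate occurs exactly once. Its $i$th diagonal entry is $\sum_j\E Q_{ij}^2$. Here $\E Q_{ii}^2\le K_0$ and, for $j\ne i$,
\[
\E Q_{ij}^2=\frac1{p^2}\sum_{a,b}(H_{a-b})_{ii}(H_{a-b})_{jj}\le\frac1p\sum_d(H_d)_{jj}.
\]
Sum over $j$ and use \eqref{eq:H}.

(iii) The map $\theta\mapsto\tau(P)^{1/2}\theta^\top(g-\mu)$ embeds $\real^p$, with inner product $\Sigma$, isometrically in $L^2(F)$. Under it, $\Omega$ is the quadratic form of $\tau(P)$. Since $\tau(\lambda)\le2/(1-|\lambda|)$, the min--max principle gives $\tau_j\le2t_j$.

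Now fix a unit vector $\theta$ and put $f_a=Z_a(Z_a^\top\theta)-\theta$. Then
\[
\theta^\top\E(Q^2)\theta=1+p^{-2}\sum_{a,b}\E(f_a^\top f_b).
\]
By (A1) and the Cauchy--Schwarz inequality, $\var(f_a)\preceq K_0I$. So each term with $|a-b|\le1$ is at most $K_0p$.

If $d=b-a\ge2$, condition $f_a$ on the last state of its batch and $f_b$ on the first state of its batch. The Markov property gives $\E(f_a^\top f_b)=\tr(\mathcal U^*P^{(d-1)s}\mathcal V)$. Here $\mathcal U$ and $\mathcal V$ map $\real^p$ into the centered functions in $L^2(F)$ and have norms at most $\sqrt{K_0}$. The $j$th singular value of this $p\times p$ matrix is at most $K_0\sigma_j^{(d-1)s}$. Since $\sum_{d\ge2}\sigma_j^{(d-1)s}\le t_j/s$,
\[
\theta^\top\E(Q^2)\theta\le1+3K_0+2K_0(t_1+\cdots+t_p)/L\le6K_0 .
\]

(iv) Let $f=\theta^\top(g-\mu)$ and let $u$ be the batch length. Riesz--Thorin interpolation between $L^2$ and $L^\infty$ gives $\|P^jf\|_4\le\sqrt2\,\sigma_1^{j/2}\|f\|_4$. The moment inequality of Dedecker and Doukhan \cite[Proposition~4]{DD}, followed by H\"older's inequality, gives the first step in
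\[
\Bigl\|\sum_{t=1}^uf(X_t)\Bigr\|_4^2\le8u\,\|f\|_4\sum_{j=0}^{u-1}\|P^jf\|_4\le Cu\min(u,t_1)\sqrt{K_0}\ \theta^\top\Lambda\theta .
\]
The quantity $u\,\theta^\top(M_{a,u}-\mu)$ is the average of two such sums. Its variance is $u\,\theta^\top C_u\theta$. By Proposition~\ref{prop:batch}(ii) and part (iii) above, $C_u\succeq\Sigma/(1+2t_1/u)\succeq\min(u,t_1)\Lambda/(3\kappa)$. Comparing the two bounds finishes the proof. \hfill$\Box$

\subsubsection{Proposition 4}

By equivariance, take $\psi$ to be the identity. Let $\mathcal H$ be Hotelling's statistic for the mean $0$, and let $\mathbf 1\in\real^a$ be the vector of ones. Then $\{1+\mathcal H/(a-1)\}^{-1}$ is the fraction of $\|\mathbf 1\|^2$ that remains after regressing $\mathbf 1$ on the $p$ columns of batch means. Regress first on the slow column $y$, and then on the $q$ white columns. This gives
\[
\log\{1+\mathcal H/(a-1)\}=-\log(1-f)-\log\Theta,\qquad f=\frac{(\mathbf 1^\top y)^2}{a\|y\|^2},
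\]
where $\Theta\sim\mathrm{Beta}\{(a-p)/2,\,q/2\}$.

The variance of $\log\Theta$ is at most the trigamma function at $(a-p)/2$, which is $O(1/p)$. The critical value is computed as if $y$ were white, in which case $\E f=1/a$. On this logarithmic scale the critical value is therefore $-\E\log\Theta+O(p^{-1/2})$.

In fact $f\ge\bar\xi^2/(n^{-1}\sum_t\xi_t^2)$, where $\bar\xi$ is the sample mean of $\xi$. The denominator tends to $1$ in probability, and $n\bar\xi^2/\tau_1\rightsquigarrow\chi^2_1$. Thus $\sqrt p\,f\to\infty$ in probability, and the critical value is exceeded with probability tending to $1$. \hfill$\Box$

\subsection{Proofs of Theorems 1 and 2}
\label{app:upper}

By the Markov property, making one block independent of the earlier blocks changes their joint law by at most $\beta(\ell)$ in total variation. Hence the law of all the blocks is within $b=(k_0+k)\beta(\ell)$ of the law of independent stationary blocks. We work under the latter law, and add $b$ to each probability at the end.

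If $Y$ is centered with kurtosis at most $K$, and $D\succeq0$, then diagonalizing $D$ and applying Minkowski's inequality gives
\begin{equation}\label{eq:mink}
\E(Y^\top DY)^2\le K(\E\,Y^\top DY)^2 .
\end{equation}

\begin{lemma}\label{lem:radius}
Let $W_1,\ldots,W_k$ be independent copies of a centered vector with covariance $V\ne0$ and kurtosis at most $K$, where $K\ge3$ and $k\ge4$. Let $\bar W$ and $S_W$ be their sample mean and unbiased sample covariance, and put $U=k\|\bar W\|^2-\tr S_W$. Compute $\hat c$ from $G_{ij}=W_i^\top W_j$ as in Section~\ref{sec:method}. Let $\Psi$ be the distribution function of $\Gamma=\|\zeta\|^2-\tr V$, where $\zeta\sim\mathcal N(0,V)$. With $\eta=(K^3/k)^{1/18}$,
\[
\E\Bigl(\frac{\tr S_W}{\tr V}-1\Bigr)^2\le\frac{3K}k,\qquad
\Pr\{|\Psi(\hat c)-(1-\alpha)|>C\eta\}\le C\eta,\qquad
|\Pr(U>\hat c)-\alpha|\le C\eta .
\]
\end{lemma}

\begin{proof}
Expanding the squares gives $U=(k-1)^{-1}\sum_{i\ne j}G_{ij}$ and $\tr S_W=k^{-1}\sum_i\|W_i\|^2-U/k$. The $G_{ij}$ with $i<j$ are centered and uncorrelated, with variance $\tr(V^2)$. So $\E U^2\le3(\tr V)^2$, and the first claim follows from \eqref{eq:mink}.

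For the other claims, rescale so that $\tr(V^2)=1$, and assume that $\eta\le1$. For a sign vector $e$, put
\[
U(e)=\frac1{k-1}\sum_{i\ne j}e_ie_jG_{ij},\qquad U^*(e)=\frac1{k-1}\sum_{i\ne j}e_ie_jA_{ij}.
\]

\emph{Centering.} Formula \eqref{eq:A} annihilates arrays of the form $x_i+x_j$, and it fixes symmetric arrays with zero row sums. So $G-A$ is the orthogonal projection of $G$ on a space of dimension $k$, and $\E\sum_{i<j}(G_{ij}-A_{ij})^2=k$. For random $e$, it follows that $\E\{U^*(e)-U(e)\}^2\le C/k$.

\emph{Replacement by Gaussian vectors.} Let $f:\real\to[0,1]$ have its $j$th derivative bounded by $C\eta^{-2j}$ for $j\le3$. Fix sign vectors $e$ and $e'$. Following Lindeberg, replace the $W_i$ one at a time by independent $\zeta_i\sim\mathcal N(0,V)$.

At step $i$, the statistic $U(e)$ is affine in the $i$th vector, with linear part $\pm2W_i^\top Y/(k-1)$. Here $Y$ is a signed sum of the other vectors. It has covariance $(k-1)V$ and kurtosis at most $K$. By \eqref{eq:mink},
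\[
\E(W_i^\top Y)^4\le K\,\E(Y^\top VY)^2\le K^2(k-1)^2 .
\]
The same bound holds with $\zeta_i$ in place of $W_i$, and with $e'$ in place of $e$. The first two moments of $W_i$ and $\zeta_i$ agree. By Taylor's theorem, the $k$ steps together change $\E f\{U(e)\}$ and $\E[f\{U(e)\}f\{U(e')\}]$ by at most $C\eta^{-6}K^{3/2}k^{-1/2}=C\eta^3$.

\emph{The Gaussian case.} Put $\zeta_e=k^{-1/2}\sum_ie_i\zeta_i$. Now
\[
U(e)=\frac k{k-1}\Bigl(\|\zeta_e\|^2-\frac1k\sum_i\|\zeta_i\|^2\Bigr),
\]
which is within $Ck^{-1/2}$ of $\|\zeta_e\|^2-\tr V$ in $L^2$. With $x=e^\top e'/k$, write $\zeta_{e'}=x\zeta_e+\sqrt{1-x^2}\,\zeta'$, where $\zeta'\sim\mathcal N(0,V)$ is independent of $\zeta_e$. Then $\E(\|\zeta_{e'}\|^2-\|\zeta'\|^2)^2=4x^2$. For independent random $e$ and $e'$ we have $\E x^2=1/k$. So the pair $(U(e),U(e'))$ is within $Ck^{-1/2}$, in $L^2$, of two independent copies of $\Gamma$.

\emph{Conclusion.} Let $\E^*$ and $\Pr^*$ refer to the signs alone. As in Hoeffding \cite{Hoeffding}, write the square of $\E^*f(U^*)$ as an expectation over two independent sign vectors. The preceding steps give
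\[
|\E f(U)-\E f(\Gamma)|\le C\eta^3,\qquad\E\{\E^*f(U^*)-\E f(\Gamma)\}^2\le C\eta^3 .
\]
By the Carbery--Wright inequality \cite{CW}, a nonzero quadratic polynomial $\Pi$ in a Gaussian vector satisfies $\Pr\{|\Pi|\le\delta(\E\Pi^2)^{1/2}\}\le C\sqrt\delta$. Since $\var\Gamma=2$, the function $\Psi$ is continuous and increases by at most $C\eta$ over any interval of length $\eta^2$.

Sandwich the indicator of $(-\infty,t]$ between two functions $f$ that pass from $1$ to $0$ on such intervals. Chebyshev's inequality then gives an absolute constant $C'$ such that, for each $t$,
\[
|\Pr(U\le t)-\Psi(t)|\le C'\eta,\qquad\Pr\bigl\{|{\Pr}^*(U^*\le t)-\Psi(t)|>C'\eta\bigr\}\le C'\eta .
\]
Choose $t_\pm$ with $\Psi(t_\pm)=1-\alpha\pm2C'\eta$, and take $t_\pm=\pm\infty$ if this level lies outside $(0,1)$. Then $t_-\le\hat c\le t_+$ except with probability at most $2C'\eta$. Both remaining claims follow.
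\end{proof}

\subsubsection{Theorem 1: Coverage and the generalized variance}

Condition on the pilot, with $B$ nonsingular, and put $W_i=\sqrt L\,B^{-1/2}(Y_i-\mu)$. These vectors have covariance $V=B^{-1/2}C_LB^{-1/2}$, and $\tr S_W=p\hat\rho$. Subtracting $\mu$ from the $Y_i$ changes $G_{ij}$ by an array of the form $x_i+x_j$, so it leaves $\hat c$ unchanged. The event $\mu\notin\cC_n$ is the event $U>\hat c$. Thus Lemma~\ref{lem:radius} gives (i).

By the same lemma, except with probability at most $3K/(k\epsilon^2)$,
\[
|\hat\Sigma|^{1/p}=\hat\rho\,|B|^{1/p}\ge(1-\epsilon)\frac{\tr V}p\,|B|^{1/p}\ge(1-\epsilon)(|V|\,|B|)^{1/p}=(1-\epsilon)|C_L|^{1/p}.
\]
Proposition~\ref{prop:batch}(iii) now gives the upper bound in (ii).

For the lower bound, let $\bar Q=N^{-1}\sum_{a=1}^NZ_aZ_a^\top$ and $\bar Z=N^{-1}\sum_{a=1}^NZ_a$. Then
\begin{equation}\label{eq:B}
C_s^{-1/2}BC_s^{-1/2}=\bar Q-\bar Z\bar Z^\top ,
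\end{equation}
so $|B|^{1/p}\le|\Sigma|^{1/p}\tr(\bar Q)/p$. The matrix $\bar Q$ is an average of $k_0$ independent copies of $Q$, and $\E(\tr Q/p)^2\le K$ by \eqref{eq:mink}. Apply Chebyshev's inequality. \hfill$\Box$

\subsubsection{Theorem 2: Efficiency}

The conditions imply that $k\ge k_0$ eventually, that $k_0\to\infty$, and that $b\to0$.

For $x\ge0$ we have $e^{-x}\le1-x+x^2/2$. So (A2) gives $\E e^{-\theta Q}\preceq e^{-\theta+K\theta^2/2}I$ for $\theta>0$. For independent symmetric random matrices $D_i$, the matrix Laplace transform bound \cite{AW,Tropp} states that
\[
\Pr\Bigl\{\lambda_{\max}\Bigl(\sum_iD_i\Bigr)\ge t\Bigr\}\le e^{-\theta t}\tr\exp\Bigl(\sum_i\log\E e^{\theta D_i}\Bigr).
\]
Apply it to the $k_0$ copies of $-Q$, with $\theta=\epsilon/K$. For each $\epsilon>0$,
\begin{equation}\label{eq:lmin}
\Pr\{\lambda_{\min}(\bar Q)\le1-\epsilon\}\le p\,e^{-k_0\epsilon^2/(2K)}\to0 .
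\end{equation}
Also, by Proposition~\ref{prop:batch},
\[
\E\|\bar Z\|^2=\frac{\tr(C_s^{-1}C_L)}{k_0p}\le\frac{1+T/L}{k_0}\to0 .
\]
Hence \eqref{eq:B} gives $B\succeq\{1-o_P(1)\}C_s$. In particular, $B$ is nonsingular with probability tending to $1$, and Theorem~\ref{th:valid}(i) shows that the coverage tends to $1-\alpha$.

Since $C_L\preceq\Sigma$, Proposition~\ref{prop:batch}(ii) shows that the $j$th eigenvalue of $V$ is at most $\{1+o_P(1)\}(1+\tau_j/s)$, uniformly in $j$. As $T/s=o(p)$, we get $\tr V\le p+o_P(p)$. Lemma~\ref{lem:radius} then gives $p\hat\rho=\tr V+o_P(p)$. So $\hat\rho\le1+o_P(1)$, and Theorem~\ref{th:valid}(ii) yields $(|\hat\Sigma|/|\Sigma|)^{1/p}\to1$.

It remains to bound the radius. By Lemma~\ref{lem:radius}, $\tr V+\hat c$ is a quantile of $\|\zeta\|^2$ of level $1-\alpha+o_P(1)$. Given the pilot, $\|\zeta\|^2$ is stochastically at most $\{1+o_P(1)\}(\chi^2_p+\Delta)$, where $\Delta\ge0$ and $\E\Delta=T/s=o(p)$.

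The functions $u\mapsto\chi^2_{p,u}/p$ are equicontinuous at $u=1-\alpha$, and are bounded away from $0$ there. This follows from continuity for each fixed $p$, and from the law of large numbers as $p\to\infty$. Therefore $p\hat\rho+\hat c\le\{1+o_P(1)\}\chi^2_{p,1-\alpha}$. Finally,
\[
\size(\cC_n)^2=\frac n{kL}\cdot\frac{\max(p\hat\rho+\hat c,\,0)}{\chi^2_{p,1-\alpha}}\cdot\Bigl(\frac{|B|}{|\Sigma|}\Bigr)^{1/p}\le1+o_P(1).
\]
\hfill$\Box$

\subsection{Proofs of Theorem 3 and Corollary 1}
\label{app:lower}

If a random vector $\Xi$ has density $f$, and a set $\mathcal A$ has volume at most $v$, then for every $t>0$,
\begin{equation}\label{eq:catch}
\Pr(\Xi\in\mathcal A)\le\Pr\{f(\Xi)>t\}+tv .
\end{equation}
We apply this conditionally on variables that determine $\mathcal A$. We also use the fact that the volume of the unit ball in $\real^p$, raised to the power $2/p$, is asymptotic to $2\pi e/p$.

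\subsubsection{Theorem 3: Lower bounds}

The proof combines the Hunt--Stein argument \cite{LR} with the variance inflation of a regression intercept. The latter is known in simulation as the loss factor of control variates \cite{LMW}.

\emph{Decomposing the sample.} Let $\omega=(\xi_t,W_t)_{t\le n}$. Let $m\in\real^r$ be the generalized least squares estimate of the mean of $\xi$. Its coordinates are independent and centered normal, with variances $d_j=\tau_j/(n+\tau_j-1)$. It is independent of the residuals $\xi^\circ_t=\xi_t-m$.

Regress $W$ on a constant and $\xi$, and write $W_t=\tilde c+\tilde J\xi_t+W_t^\circ$. The residuals $W^\circ$ are a function of $W$ and $\xi^\circ$. So $m$ is independent of $\omega^\circ=(\xi^\circ_t,W^\circ_t)_{t\le n}$. Let $\bar\xi$ and $\Lambda_\xi$ be the sample mean and covariance of $\xi$, with divisor $n$. The matrix $\Lambda_\xi$ is almost surely invertible, because $r<n$. By normal regression theory, given $\omega^\circ$ and $m$,
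\[
\tilde c\sim\mathcal N_q\Bigl(0,\ \frac{1+D}n\,I\Bigr),\qquad D=\bar\xi^\top\Lambda_\xi^{-1}\bar\xi .
\]
The map $h(y,z)=(y+m,\ z+\tilde c+\tilde J(y+m))$ has the form \eqref{eq:shear}. It satisfies $\omega=h\omega^\circ$ and $h^{-1}(0)=-(m,\tilde c)$.

\emph{Reduction to a set that does not depend on $h$.} The maps \eqref{eq:shear} form a group and preserve volume. Composing $\psi$ on the right with a fixed map having parameters $(a',J',c')$ replaces $(a,J,c)$ by $(a+a',\,J+J',\,c+c'+Ja')$.

Draw $\psi$ independently of $\omega$, with independent centered normal parameters. Give the entries of $a$ and $J$ standard deviation $\nu$, and those of $c$ standard deviation $\nu^2$. As $\nu\to\infty$, the composition above changes the law of $\psi$ by an amount tending to $0$ in total variation. By dominated convergence, for fixed $n$, the law of $(\psi h,\omega)$ approaches that of an independent pair in total variation.

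Put $\psi'=\psi h$. The observed data are $\psi'\omega^\circ$, and $\mu=\psi'h^{-1}(0)$. An infimum over $\psi$ is at most an average over $\psi$. So, letting $\nu\to\infty$, it suffices to bound the probabilities in the theorem when $\psi'$ is independent of $\omega$.

\emph{A lower bound for $D$.} For a fixed unit vector $u$, the variable $u^\top(\bar\xi-m)$ is centered, with variance at most $\var(u^\top\bar\xi)\le\tau_1/n$. Also $u^\top\Lambda_\xi u\le n^{-1}\sum_t(u^\top\xi_t)^2$, and the right side has mean $1$ and variance at most $2\tau_1/n$.

Both $\bar\xi-m$ and $\Lambda_\xi$ are functions of $\xi^\circ$, which is independent of $m$. So we may take $u=m/\|m\|$, and obtain $u^\top\bar\xi=\|m\|+o_P(1)$ and $u^\top\Lambda_\xi u\le1+o_P(1)$. Moreover $\E\|m\|^2=\{1+o(1)\}R$, and $\var\|m\|\le\max_jd_j\le\tau_1/n$ by the Gaussian Poincar\'e inequality. Since $D\ge(u^\top\bar\xi)^2/(u^\top\Lambda_\xi u)$,
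\begin{equation}\label{eq:D}
1+D\ge\{1-o_P(1)\}(1+R).
\end{equation}

\emph{Part (i).} The region covers $\mu$ exactly when $\Xi=h^{-1}(0)$ lies in $\mathcal A=\psi'^{-1}\cC$. This set is determined by $(\psi',\omega^\circ)$ and has the same volume as $\cC$. The conditional density $f$ of $\Xi$, given these variables, satisfies
\[
f(\Xi)=(2\pi)^{-p/2}\Bigl(\prod_{j\le r}d_j^{-1/2}\Bigr)\Bigl(\frac n{1+D}\Bigr)^{q/2}e^{-\chi/2},\qquad\chi\sim\chi^2_p .
\]
Now $v_*^{2/p}\sim(2\pi e/n)\prod_{j\le r}\tau_j^{1/p}$, and $nd_j/\tau_j\to1$ uniformly in $j$. By \eqref{eq:D},
\[
\{f(\Xi)\,v_*\}^{2/p}=\{1+o_P(1)\}(1+D)^{-q/p}\le\{1+o_P(1)\}(1+R)^{-q/p}.
\]
Apply \eqref{eq:catch} with $v=v_*(1-\epsilon)^{p/2}(1+R)^{q/2}$ and $t=v_*^{-1}(1+\epsilon)^{p/2}(1+R)^{-q/2}$. The probability in (i) is at most $o(1)+(1-\epsilon^2)^{p/2}$, which tends to $0$.

\emph{Part (ii).} Transform $\widetilde\Sigma$ by the inverse of the linear part of $\psi'$, and call the result $\Sigma'$. It is determined by $(\psi',\omega^\circ)$ and has the same determinant as $\widetilde\Sigma$. The event $\Sigma\preceq\widetilde\Sigma$ becomes
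\begin{equation}\label{eq:dom}
\begin{pmatrix}\tau_1&-\tau_1\tilde J^\top\\-\tau_1\tilde J&I+\tau_1\tilde J\tilde J^\top\end{pmatrix}\preceq\Sigma' .
\end{equation}
Let $\Sigma'_{22}$ be the lower right $q\times q$ block of $\Sigma'$. On \eqref{eq:dom}, the vector $\tilde J$ lies in the ellipsoid $\{x:\tau_1x^\top(\Sigma'_{22})^{-1}x\le1\}$. The volume of this ellipsoid, raised to the power $2/q$, is asymptotic to $2\pi e\,|\Sigma'_{22}|^{1/q}/(q\tau_1)$.

Given $(\psi',\omega^\circ)$, we have $\tilde J\sim\mathcal N_q\{0,I/(n\Lambda_\xi)\}$, and $\Lambda_\xi\to1$ in probability. So the conditional density satisfies $f(\tilde J)^{2/q}=\{1+o_P(1)\}\,n/(2\pi e)$. By \eqref{eq:catch}, the probability that \eqref{eq:dom} holds while $|\Sigma'_{22}|^{1/q}\le(1-\epsilon/2)\,q\tau_1/n$ tends to $0$.

Schur complements are monotone in the matrix order. So \eqref{eq:dom} also gives
\[
|\Sigma'|\ge|\Sigma'_{22}|\ \frac{\tau_1}{1+\tau_1\|\tilde J\|^2}.
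\]
Here $|\Sigma|=\tau_1$, while $1+\tau_1\|\tilde J\|^2=O_P(p)$ and $q\tau_1/n=O(p)$. Taking $p$th roots completes the proof. \hfill$\Box$

\subsubsection{Corollary 1: The exact threshold}

The next lemma replaces \eqref{eq:lmin} and removes the logarithm. Its proof uses two standard facts \cite{Vershynin}. The unit sphere of $\real^d$ has a $1/4$-net of at most $9^d$ points. An operator norm is at most twice the maximum of the corresponding bilinear or quadratic form over such nets.

\begin{lemma}\label{lem:gram}
Let the $N\times p$ matrix $Z$ have independent centered Gaussian columns, whose entries have unit variance. Suppose that the covariance matrix of column $j$ has norm at most $w_j$, where $w_j\ge1$. If $\delta^2=\sum_jw_j/N\le1$, then $\E\|Z^\top Z/N-I\|\le C\delta$.
\end{lemma}

\begin{proof}
For $i\ge0$, let $Z_{[i]}$ consist of the columns with $2^i\le w_j<2^{i+1}$, and let $Z_{>i}$ consist of those with $w_j\ge2^{i+1}$. Let $p_i$ be the total number of columns in these two matrices, and put $\delta_i^2=2^ip_i/N$. Then $\sum_i\delta_i^2\le2\delta^2$.

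For a unit vector $u$, the Gaussian vector $Z_{[i]}u$ has a covariance matrix with trace $N$ and norm at most $2^{i+1}$. By Bernstein's inequality, $\|Z_{[i]}u\|^2/N$ is within $C(\sqrt{2^ix/N}+2^ix/N)$ of $1$, except with probability at most $2e^{-x}$. A union bound over a net shows that $D_i=Z_{[i]}^\top Z_{[i]}/N-I$ satisfies $\E\|D_i\|^2\le C\delta_i^2$.

Let $O_i=Z_{[i]}^\top Z_{>i}/N$. Given $Z_{>i}$, and for unit vectors $u$ and $v$, the variable $u^\top O_iv$ is centered normal with variance at most $2^{i+1}\|Z_{>i}\|^2/N^2$. A union bound over two nets gives $\E\|O_i\|^2\le C\delta_i^2\,\E\|Z^\top Z/N\|$.

The matrix $Z^\top Z/N-I$ has diagonal blocks $D_i$, and the block rows of its strictly upper triangular part are the $O_i$. Its norm is therefore at most $\max_i\|D_i\|+2(\sum_i\|O_i\|^2)^{1/2}$. So its expected norm $y$ satisfies $y\le C\delta(1+\sqrt{1+y})$, which gives $y\le C\delta$.
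\end{proof}

Write $T^*=\sum_j\tau_j^*$, and note that $T^*\ge p$. Uniform efficiency means efficiency along every sequence of members of the class.

\emph{Sufficiency.} Suppose that $n/T^*\to\infty$. Let $a=\lfloor(n/T^*)^{1/8}\rfloor$, and take $k_0=a$, $k=a^2$, $\ell=\lfloor n/a^3\rfloor$ and $s$ as large as possible. Then $L\sim n/a^2$, so $kL/n\to1$ and $T/L\to0$. By equivariance we may assume that the coordinates are independent.

Since $\phi_j\le e^{-2/\tau_j}$ and $-\log(1-e^{-x})\le1/x$, the mutual information between $X_1$ and $X_{1+\ell}$ satisfies
\[
-\frac12\sum_j\log(1-\phi_j^{2\ell})\le\frac T{8\ell}.
\]
Pinsker's inequality gives $\beta(\ell)\le\sqrt{T/\ell}$. Hence $k\beta(\ell)=O(a^{-1/2})\to0$.

Condition (A1) holds with $K=3$. With independent blocks, the matrix with rows $Z_1^\top,\ldots,Z_N^\top$ satisfies the hypotheses of Lemma~\ref{lem:gram} with $w_j=1+\tau_j/s$. This follows from \eqref{eq:H} and from Proposition~\ref{prop:batch} applied to each coordinate. Thus $\delta^2=(1+T/L)/k_0\to0$, and $\lambda_{\min}(\bar Q)\to1$ in probability. The proof of Theorem~\ref{th:efficient} used (A2), and the factor $\log(2p)$, only to obtain \eqref{eq:lmin}. Its conclusion therefore holds.

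\emph{Necessity.} Suppose that $T^*/n\ge3x$ along a subsequence, for some fixed $x\in(0,1/2)$. Then $p\ge T^*/\tau_1^*\to\infty$ along it, and the $\lfloor p/2\rfloor$ largest $\tau_j^*$ have sum at least $xn$. Let $r$ be the least index with $\tau_1^*+\cdots+\tau_r^*\ge xn$. Then $r\le p/2$ and $r\le xn+1<n$.

The family \eqref{eq:shear}, with $\tau_j=\tau_j^*$ for $j\le r$, lies in the class, and it has $(1+R)^{q/p}\ge\sqrt{1+x}$. Choose $\epsilon$ with $(1-\epsilon)\sqrt{1+x}>1$. For uniformly efficient regions, the infimum in Theorem~\ref{th:lower}(i) would tend to $1-\alpha$. This contradicts the theorem. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{AW} R.~Ahlswede, A.~Winter, Strong converse for identification via quantum channels, IEEE Trans. Inform. Theory 48 (2002) 569--579.
\bibitem{BS} Z.~Bai, H.~Saranadasa, Effect of high dimension: by an example of a two sample problem, Statist. Sinica 6 (1996) 311--329.
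\bibitem{BV} A.~Banerjee, D.~Vats, Efficient multivariate initial sequence estimators for MCMC, arXiv:2406.15874.
\bibitem{CW} A.~Carbery, J.~Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\real^n$, Math. Res. Lett. 8 (2001) 233--248.
\bibitem{CQ} S.X.~Chen, Y.-L.~Qin, A two-sample test for high-dimensional data with applications to gene-set testing, Ann. Statist. 38 (2010) 808--835.
\bibitem{DJ} N.~Dai, G.L.~Jones, Multivariate initial sequence estimators in Markov chain Monte Carlo, J. Multivariate Anal. 159 (2017) 184--199; arXiv:1706.00853.
\bibitem{DD} J.~Dedecker, P.~Doukhan, A new covariance inequality and applications, Stochastic Process. Appl. 106 (2003) 63--80.
\bibitem{FJ} J.M.~Flegal, G.L.~Jones, Batch means and spectral variance estimators in Markov chain Monte Carlo, Ann. Statist. 38 (2010) 1034--1070.
\bibitem{Geyer} C.J.~Geyer, Practical Markov chain Monte Carlo, Statist. Sci. 7 (1992) 473--483.
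\bibitem{Hoeffding} W.~Hoeffding, The large-sample power of tests based on permutations of observations, Ann. Math. Statist. 23 (1952) 169--192.
\bibitem{KV} C.~Kipnis, S.R.S.~Varadhan, Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions, Comm. Math. Phys. 104 (1986) 1--19.
\bibitem{Kosorok} M.R.~Kosorok, Monte Carlo error estimation for multivariate Markov chains, Statist. Probab. Lett. 46 (2000) 85--93.
\bibitem{LMW} S.S.~Lavenberg, T.L.~Moeller, P.D.~Welch, Statistical results on control variables with application to queueing network simulation, Oper. Res. 30 (1982) 182--202.
\bibitem{LR} E.L.~Lehmann, J.P.~Romano, Testing Statistical Hypotheses, third ed., Springer, 2005.
\bibitem{Osawa} H.~\={O}sawa, Reversibility of first-order autoregressive processes, Stochastic Process. Appl. 28 (1988) 61--69.
\bibitem{PYZ} A.~Pengel, J.~Yang, Z.~Zhou, Gaussian approximation and output analysis for high-dimensional MCMC, arXiv:2407.05492.
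\bibitem{SongBerg} H.~Song, S.~Berg, Multivariate moment least-squares estimators for reversible Markov chains, arXiv:2310.06330.
\bibitem{SR} G.J.~Sz\'ekely, M.L.~Rizzo, Partial distance correlation with methods for dissimilarities, Ann. Statist. 42 (2014) 2382--2412.
\bibitem{Tropp} J.A.~Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389--434.
\bibitem{VF} D.~Vats, J.M.~Flegal, Lugsail lag windows for estimating time-average covariance matrices, Biometrika 109 (2022) 735--750.
\bibitem{VFJ18} D.~Vats, J.M.~Flegal, G.L.~Jones, Strong consistency of multivariate spectral variance estimators in Markov chain Monte Carlo, Bernoulli 24 (2018) 1860--1909.
\bibitem{VFJ19} D.~Vats, J.M.~Flegal, G.L.~Jones, Multivariate output analysis for Markov chain Monte Carlo, Biometrika 106 (2019) 321--337.
\bibitem{Vershynin} R.~Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
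\bibitem{WS} R.~Wang, X.~Shao, Hypothesis testing for high-dimensional time series via self-normalization, Ann. Statist. 48 (2020) 2728--2758.
\bibitem{WX} R.~Wang, W.~Xu, An approximate randomization test for the high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances, Biometrika 109 (2022) 1117--1132.
\end{thebibliography}

\end{document}
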